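# When Does Mixing Two Losses Preserve the Polyak–Łojasiewicz Condition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with augmented data often minimizes a weighted sum of two losses. The MixLoss method of Xu et al. (2020) corrects the augmented loss so that both terms share a minimizer. Its analysis then passes from the Polyak–Łojasiewicz (PL) condition for each term to the PL condition for their sum. We determine when this step is valid. For losses with $L$-Lipschitz gradients, PL constant $\mu$ and the same unique minimizer, every mixture is PL if $L/\mu\le 5.63$. If $L/\mu\ge 5.64$, a mixture can have a spurious strict local minimum. When the negative curvature is at most $\rho\le 4L/5$, we find the critical condition number exactly. These results follow from a sharp bound on how far the gradient of a PL function can turn away from its minimizer, with extremal functions built from epicycloids. If one loss has additional minimizers, no condition number above $1$ is safe.

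## 1 Introduction

Augmented examples are plentiful but biased, so they are usually combined with original ones. Xu et al. (2020) propose to remove the bias at the level of the loss. From the augmented data they construct a corrected loss $\mathcal L_a$ with $0\le\mathcal L_a\le\mathcal L$, where $\mathcal L$ is the original loss. If $\mathcal L(w_*)=0$, then $w_*$ minimizes both. Their MixLoss algorithm, which is also the first stage of their WeMix algorithm, runs SGD on

$$\mathcal L_c=\lambda\mathcal L+(1-\lambda)\mathcal L_a,\qquad \lambda\in(0,1).$$

Their Theorem 2 assumes the PL condition for $\mathcal L$ and $\mathcal L_a$, while its proof applies the condition to $\mathcal L_c$. Sums of PL functions need not be PL in general, but here the summands agree on a minimizer. This suggests two questions:

- **If two PL losses have the same unique minimizer, when is their mixture PL?**
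- **What changes if the corrected loss has additional minimizers?**

At a spurious stationary point $w$ of $\mathcal L_c$, the two gradients are opposite. One of them therefore makes an angle of at least $90^\circ$ with $w-w_*$. The first question thus asks how ill-conditioned a PL function must be before its gradient can turn that far. Our contributions are as follows.

- We prove a dimension-free lower bound on $\langle\nabla f(w),w-w_*\rangle$ for smooth PL functions, and show that its constant is optimal over an explicit range of parameters.
- We find the critical condition number for mixing. It is exact when the negative curvature is at most $4L/5$. It lies between $5.63$ and $5.64$ when only a Lipschitz gradient is assumed.
- We show that additional minimizers lower the threshold to $1$, even when $\mathcal L$ is quadratic.

## 2 Related Work

Karimi et al. (2016) and Guille-Escuret et al. (2021) compare the PL condition with its neighbors. One of these is the restricted secant inequality (RSI), $\langle\nabla f(w),w-w_*\rangle\ge\nu\|w-w_*\|^2$ with $\nu>0$, which is preserved by mixing. PL implies RSI in one dimension but not in two (Saad et al., 2025; Karimi et al., 2026). Karimi et al. (2026) also list the failure of PL under addition among the drawbacks of the condition. Hermant (2026) assumes alignment between the gradient and $w-w_*$ in order to obtain acceleration. We ask how much alignment holds automatically.

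The closest positive result we know is Theorem 3.1 of Liao et al. (2023). It gives RSI for a $\rho$-weakly convex function whose quadratic growth constant exceeds $\rho$. In our setting this covers $L/\mu<L/\rho$, an empty range when $\rho=L$. In that case, combining the two-point inequality of Taylor et al. (2017) with PL and quadratic growth reaches $L/\mu<1+\sqrt2$. Computer-assisted analyses of PL functions use finitely many algebraic inequalities of this kind (Abbaszadehpeivasti et al., 2023; Rubbens et al., 2025). Proposition 1 shows that no such finite system gives our optimal constant.

Two ingredients of our proof are classical. One is the Łojasiewicz length bound for gradient curves (see Bolte et al., 2010). The other is sup-convolution (Lasry and Lions, 1986), which we use to undo a Moreau envelope. The behavior of Łojasiewicz inequalities under that envelope is studied by Li and Pong (2018).

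## 3 Preliminaries and Notations

We work in $\mathbb R^D$ with $D\ge2$ and the Euclidean norm. Throughout, $0<\mu<L$, $0<\rho\le L$ and $\kappa=L/\mu$. All losses are differentiable and have minimum value $0$.

**Definition 1.** A function $f$ has curvature in $[-\rho,L]$ if, for all $u,w$,

$$-\frac\rho2\|u-w\|^2\le f(u)-f(w)-\langle\nabla f(w),u-w\rangle\le\frac L2\|u-w\|^2 .$$

This implies that $\nabla f$ is $L$-Lipschitz, and it is equivalent to that property when $\rho=L$.

**Definition 2.** A function $f$ is $\mu$-PL if $\|\nabla f(w)\|^2\ge2\mu f(w)$ for all $w$.

**Definition 3.** For a fixed point $w_*$, the class $\mathcal F=\mathcal F(\mu,L,\rho)$ consists of the $\mu$-PL functions with curvature in $[-\rho,L]$ whose only minimizer is $w_*$.

A stationary point or local minimum is *spurious* if it is not a global minimum. A function with such a point is not PL for any constant.

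## 4 Main Results

The results depend on three quantities:

$$p=\frac L{L+\rho},\qquad \tau=\sqrt{p+(1-p)\kappa},\qquad q(\tau)=\inf_{0\le\psi<\pi/2}\frac{\cos^2(\tau\psi/2)}{\cos\psi}.$$

The following lemma is proved in Appendix A.

**Lemma 1.** *The function $q$ is continuous. It equals $1$ on $(1,\sqrt2]$, decreases strictly on $[\sqrt2,2]$, and vanishes on $[2,\infty)$.*

Hence there is a unique $\tau_p\in(\sqrt2,2)$ with $q(\tau_p)=p$. Define

$$\kappa_c=\frac{\tau_p^2-p}{1-p},\qquad \alpha=\frac{q(\tau)-p}{1-p}.$$

The number $\kappa_c$ depends only on $\rho/L$, and $\alpha>0$ exactly when $\kappa<\kappa_c$.

### 4.1 Alignment: How Far a PL Gradient Can Turn

**Theorem 1.** *If $\tau<2$, then every $f\in\mathcal F$ satisfies*

$$\langle\nabla f(w),w-w_*\rangle\ge\frac\alpha L\|\nabla f(w)\|^2\qquad\text{for all }w. \tag{1}$$

*If $q(\tau)\ge5/9$, then equality holds for some $f\in\mathcal F$ and some $w\ne w_*$.*

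The inequality is proved in Appendix B, and its sharpness in Appendix C.

**Remark.** For $\rho=L$ and $\kappa\le3$ we have $\alpha=1$, which is the cocoercivity constant of smooth *convex* functions. The proof weighs two constraints against each other. The PL condition limits the length of a descent curve. The curvature bound keeps that curve outside a ball that grows as the loss falls. Among curves that obey both constraints, an epicycloid travels farthest around the ball.

The trigonometric form of the constant cannot be avoided, as Appendix D shows.

**Proposition 1.** *For $\mu=1$ and $L=\rho=5$, the optimal constant in (1) is transcendental. Consequently, the set of triples $(w-w_*,f(w),\nabla f(w))$ with $f\in\mathcal F$ cannot be described by finitely many polynomial inequalities with rational coefficients, even with auxiliary variables.*

### 4.2 MixLoss: The Critical Condition Number

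The next theorem answers the first question. Its proof is in Appendix E.

**Theorem 2.**

1. *If $\kappa<\kappa_c$, then every convex combination of functions in $\mathcal F$ is PL with constant $\mu\alpha^2/\kappa^2$.*
2. *If $\rho\le4L/5$ and $\kappa\ge\kappa_c$, then there are $f,g\in\mathcal F$ such that $(f+g)/2$ has a spurious stationary point. If $\kappa>\kappa_c$, this point can be made a strict local minimum.*
3. *If $\rho=L$, then $\kappa_c>5.63$. For every $\kappa\ge5.64$ there are $f,g\in\mathcal F$ such that $(f+g)/2$ has a spurious strict local minimum.*

**Table 1.** Condition numbers below which all mixtures are PL, rounded to three digits.

| $\rho/L$ | 0.01 | 0.1 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|---|
| From Liao et al. (2023) | 100 | 10 | 2 | 1.25 | 1 |
| $\kappa_c$ (optimal in the first four columns) | 119 | 17.7 | 7.14 | 6.02 | 5.63 |

**Remark.** The counterexamples are compatible with the ordering $\mathcal L_a\le\mathcal L$. Given $\lambda\le1/(1+\kappa)$, set $\mathcal L=f$ and $\mathcal L_a=\lambda g/(1-\lambda)$. Rescaling changes the constants of $g$ but not its condition number. By quadratic growth (Lemma 3),

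$$\mathcal L_a\le g/\kappa\le\tfrac\mu2\|w-w_*\|^2\le\mathcal L,\qquad\text{while}\qquad \mathcal L_c=\lambda(f+g).$$

At $\kappa=5.64$ this covers the weight $\lambda=0.1$ used in the experiments of Xu et al. (2020).

### 4.3 Additional Minimizers: No Condition Number Is Safe

Since $\mathcal L_a$ is a lower bound on $\mathcal L$, it may vanish at points other than $w_*$. Masiha et al. (2026) observe that the PL constant of a penalized objective can degenerate in such a situation. The next theorem, proved in Appendix F, shows that many spurious minima can appear however close $\kappa$ is to $1$.

**Theorem 3.** *Let $0<\mu<L$ and $0<\rho\le L$ be arbitrary, and let $\mathcal L(w)=\frac L2\|w-w_*\|^2$. There is a $\mu$-PL function $\mathcal L_a$ with curvature in $[-\rho,L]$ and $0\le\mathcal L_a\le\mathcal L$ that has the following property. For every $N$ and all sufficiently small $\lambda>0$, the mixture $\mathcal L_c$ has at least $N$ spurious local minima.*

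**Remark.** Weights near $1$ are always safe. Indeed, $\|\nabla\mathcal L_a\|^2\le2L\mathcal L_a\le\kappa\|\nabla\mathcal L\|^2$ and $\mathcal L_c\le\mathcal L$, so $\mathcal L_c$ is PL whenever $\lambda>(1-\lambda)\sqrt\kappa$. However, MixLoss reduces variance by taking $\lambda$ small. In that regime, the PL condition for $\mathcal L_c$ is a separate assumption.

### 4.4 WeMix: Arbitrary Weight Schedules

Below the threshold, the distance to $w_*$ is a potential function for all weights at once. The proof is in Appendix G.

**Proposition 2.** *Let $\mathcal L,\mathcal L_a\in\mathcal F$ and $\kappa<\kappa_c$. Consider $w_{t+1}=w_t-\eta_t\widehat g_t$ with deterministic steps $0<\eta_t\le\alpha/L$. Suppose that, given the past, $\widehat g_t$ has mean $\lambda_t\nabla\mathcal L(w_t)+(1-\lambda_t)\nabla\mathcal L_a(w_t)$ and variance at most a constant $v_t$. The weights $\lambda_t\in[0,1]$ may depend on the past. Then*

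$$\mathrm E\|w_{t+1}-w_*\|^2\le\Big(1-\frac{\alpha\mu\eta_t}\kappa\Big)\mathrm E\|w_t-w_*\|^2+\eta_t^2v_t .$$

**Remark.** WeMix with SGD uses $\lambda_t=\lambda$ in its first stage and $\lambda_t=1$ in its second. On the counterexamples of Theorem 2, the first stage can stall even with exact gradients. The second stage uses $\mathcal L$ alone and meets no spurious stationary point, which gives a further reason to drop the augmentation at the end.

## 5 Conclusions and Future Work

A common unique minimizer makes mixing safe only up to a critical condition number, and an epicycloid determines that number. We have found it exactly for $\rho\le4L/5$ and to within $0.01$ for $\rho=L$. Its exact value for $4L/5<\rho\le L$ remains open, as does the case of two losses with the same non-singleton solution set. Our counterexamples concern the function classes used in convergence proofs. We do not claim that they arise from a particular network.

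## A Technical Results for the Epicycloid and Proof of Lemma 1

Identify $\mathbb R^2$ with $\mathbb C$. Fix $1<\tau<2$ and put $k=\tau^2-1$. For $0\le\psi\le\pi/2$, define

$$\Gamma(\psi)=e^{i\tau\psi}(\tau\cos\psi-i\sin\psi),\qquad\text{so that}\qquad\Gamma'(\psi)=ik\cos\psi\,e^{i\tau\psi}.$$

Write $\tau\cos\psi+i\sin\psi=re^{ib}$ with $b\in[0,\pi/2]$. Then $\Gamma=re^{i\theta}$ with $\theta=\tau\psi-b$. For $\psi<\pi/2$, direct calculation gives

$$r^2=\tau^2-k\sin^2\psi,\quad \tan b=\frac{\tan\psi}\tau,\quad b'=\frac\tau{r^2},\quad \theta'=\frac{\tau k\cos^2\psi}{r^2},\quad \frac{r'}r=-\theta'\tan b. \tag{2}$$

Thus $r$ decreases from $\tau$ to $1$, and $\theta$ increases from $0$ to $(\tau-1)\pi/2<\pi/2$. For every angle $\chi$,

$$\frac d{d\psi}\langle\Gamma(\psi),e^{i\chi}\rangle=k\cos\psi\,\sin(\chi-\tau\psi). \tag{3}$$

Finally, set

$$Q(\psi)=\frac{\tau\cos\theta}r,\qquad h(\psi)=2b-\tau\psi,\qquad M(C)=\frac{\tau^2C}{1+kC^2}.$$

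**Lemma 2.** *We have $q(\tau)=\min_{[0,\pi/2]}Q$, and this equals $1$ if $\tau\le\sqrt2$. If $\tau>\sqrt2$, then $h$ has exactly one zero $\psi_\tau$ in $(0,\pi/2)$, where it changes from negative to positive. With $C=\cos\psi_\tau$,*

$$\Gamma(\psi_\tau)=\tau C+i\sqrt{1-C^2},\qquad q(\tau)=Q(\psi_\tau)=M(C)<1. \tag{4}$$

*Proof.* Let $P(\psi)=\cos^2(\tau\psi/2)/\cos\psi$. By (2),

$$(\log Q)'=\theta'(\tan b-\tan\theta),\qquad(\log P)'=\tau\big(\tan b-\tan(\tau\psi/2)\big).$$

On $(0,\pi/2)$, both derivatives have the sign of $h$. The derivative $h'=\tau(2/r^2-1)$ is strictly increasing. Also $h(0)=0$, $h'(0)=(2-\tau^2)/\tau$ and $h(\pi/2)>0$.

If $\tau\le\sqrt2$, it follows that $P$ and $Q$ are minimized at $0$, where both equal $1$. Otherwise $h$ has the stated sign change, and both functions are uniquely minimized at $\psi_\tau$. At that point $\theta=b=\tau\psi_\tau/2$ and $\cos b=\tau C/r$. Hence $\Gamma=re^{ib}$ and $P=Q=\tau^2C/r^2=M(C)$. ∎

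*Proof of Lemma 1.* Continuity on $(1,2)$ follows from $q=\min Q$. As $\tau\uparrow2$, we have $0\le q(\tau)\le Q(\pi/2)\to0$. For $\tau\ge2$, letting $\psi\uparrow\pi/\tau$ in the definition gives $q(\tau)=0$. For fixed $\psi\in(0,\pi/2)$, the value $P(\psi)$ decreases strictly in $\tau\in[\sqrt2,2]$. Evaluating at $\psi_\tau$ and using Lemma 2 gives the strict monotonicity of $q$. ∎

We also need two numerical bounds. Suppose that $\tau>\sqrt2$ and that $\tan\bar\psi>\tau\tan(\tau\bar\psi/2)$ for some $\bar\psi\in(0,\pi/2)$. Then $h(\bar\psi)>0$, so $\cos\bar\psi<C<1$. The function $M$ increases on $[0,k^{-1/2}]$ and then decreases to $M(1)=1$. Therefore $q(\tau)\ge\min\{1,M(\cos\bar\psi)\}$. We apply this twice.

| $\tau^2$ | $\cos\bar\psi$ | $\tan\bar\psi$ | $\tau\tan(\tau\bar\psi/2)$ | $M(\cos\bar\psi)$ |
|---|---|---|---|---|
| $3$ | $0.25$ | $>3.87$ | $<3.79$ | $2/3$ |
| $3.315$ | $0.16$ | $>6.169$ | $<6.167$ | $>0.5007$ |

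This yields

$$q(\sqrt3)\ge2/3,\qquad q(\sqrt{3.315})>1/2. \tag{5}$$

## B Proof of the Inequality in Theorem 1

We begin with the classical length bound.

**Lemma 3.** *Let $c\ge0$ be $m$-PL, have a Lipschitz gradient, and vanish only at $w_*$. Given $z_0$, put $s_0=\sqrt{2c(z_0)}$. There is an $m^{-1/2}$-Lipschitz curve $\gamma$ on $[0,s_0]$ with $\gamma(0)=w_*$, $\gamma(s_0)=z_0$ and $c(\gamma(s))=s^2/2$. In particular, $c(z_0)\ge\frac m2\|z_0-w_*\|^2$.*

*Proof.* The case $s_0=0$ is trivial. Otherwise, solve $\gamma'=s\nabla c(\gamma)/\|\nabla c(\gamma)\|^2$ backward from $\gamma(s_0)=z_0$. Along the solution, $c(\gamma(s))=s^2/2$. Hence $\|\nabla c(\gamma(s))\|\ge\sqrt m\,s$ and $\|\gamma'\|\le m^{-1/2}$. The solution therefore exists on $(0,s_0]$ and has a limit at $0$. That limit is a zero of $c$. ∎

The next lemma is the extremal property of the epicycloid.

**Lemma 4.** *Let $0\le\psi_0<\pi/2$, and let $Z:[0,\psi_0]\to\mathbb R^D$ be Lipschitz. Suppose that*

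$$\|Z'(\psi)\|\le k\cos\psi\ \text{ a.e.},\qquad\|Z(\psi)\|\ge r(\psi),\qquad\|Z(\psi_0)\|=r(\psi_0).$$

*Then the angle between $Z(0)$ and $Z(\psi_0)$ is at most $\theta(\psi_0)$.*

*Proof.* Write $Z=re^{\varphi}U$ with $\|U\|=1$. Then $\varphi$ and $U$ are Lipschitz, $\varphi\ge0$ and $\varphi(\psi_0)=0$. The hypotheses give $\|Z'\|/\|Z\|\le|\Gamma'|/|\Gamma|$ almost everywhere, that is,

$$(r'/r+\varphi')^2+\|U'\|^2\le(r'/r)^2+\theta'^2 .$$

By (2), this implies $\|U'\|^2\le\theta'^2+2\theta'\varphi'\tan b$. Since $\theta'>0$,

$$\|U'\|\le\frac{\|U'\|^2+\theta'^2}{2\theta'}\le\theta'+\varphi'\tan b .$$

Integrating by parts, with $b(0)=0$ and $\varphi(\psi_0)=0$, we obtain

$$\int_0^{\psi_0}\|U'\|\,d\psi\le\theta(\psi_0)-\int_0^{\psi_0}\frac{\varphi}{\tau\cos^2\psi}\,d\psi\le\theta(\psi_0).$$

The left side is the length of a path on the unit sphere joining the two directions. ∎

*Proof of (1).* The constant $\alpha/L$ is continuous in $(\mu,L)$. It therefore suffices to prove (1) after increasing $L$ and decreasing $\mu$ by arbitrarily small amounts. So we may assume that $\nabla f$ has Lipschitz constant strictly below $L$, and that the PL inequality is strict away from $w_*$. Define $\sigma$ and $m$ by

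$$\frac1\sigma=\frac1L+\frac1\rho,\qquad\frac1m=\frac1\mu-\frac1L.\qquad\text{Then}\quad\sigma=(1-p)L=p\rho,\quad\frac\sigma m=k. \tag{6}$$

**Step 1: an auxiliary PL function.** Let

$$c(z)=\max_u\Big\{f(u)-\frac L2\|u-z\|^2\Big\}.$$

The objective is strongly concave. Its maximizer $u$ is determined by $z=u-\nabla f(u)/L$, and this relation is a bi-Lipschitz bijection of $\mathbb R^D$. Consequently,

$$\nabla c(z)=\nabla f(u),\qquad c(z)=f(u)-\frac{\|\nabla f(u)\|^2}{2L}.$$

Thus $\nabla c$ is Lipschitz and $c(w_*)=0$. Since $c\ge f$, the function $c$ has no other zero. The last display also shows that $c$ is $m$-PL, strictly so away from $w_*$.

**Step 2: the excluded ball.** Fix $w\ne w_*$ and put

$$\xi=\nabla f(w),\qquad z_0=w-\xi/L,\qquad o=w+\xi/\rho,\qquad A=f(w)+\frac{\|\xi\|^2}{2\rho}.$$

The lower curvature bound reads $f(u)\ge A-\frac\rho2\|u-o\|^2$. Inserting it into the definition of $c$ gives $c(z)\ge A-\frac\sigma2\|z-o\|^2$. Equality holds at $z_0$, because $z_0-o=-\xi/\sigma$. Choose $\beta>0$ with $2A=\sigma\beta^2\tau^2$. Then

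$$\frac{\|z-o\|^2}{\beta^2}\ge\tau^2-\frac{2c(z)}{\sigma\beta^2}\quad\text{for all }z,\qquad\text{with equality at }z_0. \tag{7}$$

Let $Z_0=(z_0-o)/\beta=-\xi/(\sigma\beta)$. Since $0\le2c(z_0)<\|\xi\|^2/m$, the equality case of (7) gives $0\le\tau^2-\|Z_0\|^2<k\|Z_0\|^2$. Thus $1<\|Z_0\|\le\tau$. Hence $\|Z_0\|=r(\psi_0)$ for some $\psi_0\in[0,\pi/2)$, and $2c(z_0)=\sigma\beta^2k\sin^2\psi_0$.

**Step 3: comparison.** Take the curve $\gamma$ of Lemma 3 and define

$$Z(\psi)=\frac{\gamma(\beta\sqrt{\sigma k}\,\sin\psi)-o}\beta,\qquad0\le\psi\le\psi_0 .$$

Then $Z(\psi_0)=Z_0$ and $Z(0)=(w_*-o)/\beta$. By (6), $\|Z'\|\le\sqrt{\sigma k/m}\,\cos\psi=k\cos\psi$. By (7), $\|Z\|\ge r$. So Lemma 4 applies. Since $\theta(\psi_0)<\pi/2$ and $\|Z(0)\|\ge\tau$,

$$\langle Z_0,Z(0)\rangle\ge r(\psi_0)\,\tau\cos\theta(\psi_0)=Q(\psi_0)\|Z_0\|^2\ge q(\tau)\|Z_0\|^2 .$$

Finally, by (6),

$$\langle\xi,w-w_*\rangle=\sigma\beta^2\langle Z_0,Z(0)\rangle-\frac{\|\xi\|^2}\rho\ge\frac{q(\tau)-p}\sigma\|\xi\|^2=\frac\alpha L\|\xi\|^2 .\qquad∎$$

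## C Extremal Functions and Sharpness in Theorem 1

It suffices to construct examples in the plane, with any minimizer. We can then translate them and add $\frac L2\|w_\perp\|^2$ in the remaining coordinates.

Let $1<\tau<2$. Call $\psi_0\in(0,\pi/2)$ *admissible* if

$$\operatorname{Re}\Gamma(\psi_0)+\sqrt k\,\operatorname{Im}\Gamma(\psi_0)\ge\tau. \tag{8}$$

Let $K$ be the convex hull of $\Gamma([0,\psi_0])$. With $\sigma$ and $m$ as in (6), define

$$f(w)=\min_{z\in K}\Big\{\frac\sigma2(\tau^2-|z|^2)+\frac L2|w-z|^2\Big\}. \tag{9}$$

**Lemma 5.** *Let $\psi_0$ be admissible, and put $z_0=\Gamma(\psi_0)$ and $\bar w=pz_0$.*

*(a) The function $f$ belongs to $\mathcal F$, with minimizer $w_*=\Gamma(0)=\tau$.*

*(b) We have $\nabla f(\bar w)\ne0$ and*

$$\langle\nabla f(\bar w),\bar w-w_*\rangle=\frac{Q(\psi_0)-p}{(1-p)L}\,|\nabla f(\bar w)|^2 .$$

*(c) On a nonempty open cone $V$ with apex $\bar w$, the function $f$ equals $\frac L2|w-z_0|^2$ plus a positive constant.*

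*Proof.* (a) Completing the square in (9) gives

$$f(w)=\frac{\sigma\tau^2}2-\frac\rho2|w|^2+\frac{L+\rho}2\operatorname{dist}^2(w,pK).$$

Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. So $f$ has curvature in $[-\rho,L]$. The minimizing $z$ in (9) is the point for which $pz$ is the projection of $w$ onto $pK$, and $\nabla f(w)=L(w-z)$. Every point of $K$ other than $\Gamma(0)$ has norm below $\tau$. Hence $f\ge0$, with equality only at $w_*=\Gamma(0)$.

Next we show that $|z|\ge1$ on $K$. Let $e^{i\omega}=(1+i\sqrt k)/\tau$ with $\omega\in(0,\pi/2)$. By (3), the derivative of $\langle\Gamma,e^{i\omega}\rangle$ changes sign at most once, from positive to negative. The minimum of this function on $[0,\psi_0]$ is therefore attained at an endpoint. Its value is $1$ at $0$, and at least $1$ at $\psi_0$ by (8). Thus $|z|\ge\langle z,e^{i\omega}\rangle\ge1$ on $K$.

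Now fix $w$, let $z$ attain the minimum in (9), and put $\xi=\nabla f(w)$. We claim that

$$\tau^2-|z|^2\le k|\xi|^2/\sigma^2. \tag{10}$$

Let $e$ be a unit vector pointing from $z$ to another point of $K$, or a limit of such vectors. Optimality of $z$ gives $\langle-\sigma z-\xi,e\rangle\ge0$, so $|\xi|\ge\sigma\langle z,e\rangle$.

The set $K$ lies in the sector of arguments $[0,\theta(\psi_0)]$. Hence $z=s\Gamma(\psi)$ for some $s>0$ and $\psi\in[0,\psi_0]$. By (3) and $\tau\psi_0<\pi$, the point $\Gamma(\psi)$ maximizes $\langle\cdot,e^{i\tau\psi}\rangle$ on $K$. The maximum is $\tau\cos\psi>0$, so $s\le1$. There are three cases.

- If $s<1$, take $e=z/|z|$. Then $|\xi|\ge\sigma|z|$, and (10) follows from $|z|\ge1$.
- If $s=1$ and $\psi>0$, take the backward tangent $e=-ie^{i\tau\psi}$. Then $|\xi|\ge\sigma\sin\psi$, and (10) follows from $\tau^2-|z|^2=k\sin^2\psi$.
- If $s=1$ and $\psi=0$, the left side of (10) is zero.

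By (9), (10) and (6),

$$f(w)\le\frac{|\xi|^2}{2m}+\frac{|\xi|^2}{2L}=\frac{|\xi|^2}{2\mu}.$$

(b) At $\bar w$ the minimizing point is $z_0$, so $\nabla f(\bar w)=-\sigma z_0$. The inner product equals $\sigma(\tau\operatorname{Re}z_0-p|z_0|^2)=\sigma|z_0|^2(Q(\psi_0)-p)$, as claimed.

(c) If $\tau\psi_0<\chi<\pi$, then (3) shows that $z_0$ maximizes $\langle\cdot,e^{i\chi}\rangle$ on $K$. So every point of

$$V=\{\bar w+se^{i\chi}:\ s>0,\ \tau\psi_0<\chi<\pi\}$$

has $\bar w$ as its projection onto $pK$. Substitute $z=z_0$ in (9). ∎

**Lemma 6.** *Let $\sqrt2<\tau<2$. The angle $\psi_\tau$ is admissible if*

$$q(\tau)>\frac{2k+1}{4k+1}. \tag{11}$$

*This inequality holds whenever $q(\tau)\ge5/9$.*

*Proof.* By (4), admissibility means $\sqrt{k(1-C^2)}\ge\tau(1-C)$. This is equivalent to $C\ge C_0:=1/(2k+1)$. The function $M$ increases on $[0,C_0]$, and $M(C_0)=(2k+1)/(4k+1)$. Since $q(\tau)=M(C)$, inequality (11) forces $C>C_0$.

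If $1<k\le2$, the right side of (11) is below $3/5$, while $q(\tau)\ge2/3$ by (5) and Lemma 1. If $k>2$, the right side is below $5/9$. ∎

*Proof of sharpness in Theorem 1.* If $\tau\le\sqrt2$, then $\alpha=1$, and $\frac L2\|w-w_*\|^2$ gives equality. Otherwise, Lemma 6 allows us to apply Lemma 5(b) with $\psi_0=\psi_\tau$, where $Q(\psi_0)=q(\tau)$. ∎

## D Proof of Proposition 1

Here $p=1/2$ and $\tau=\sqrt3$. By (5) and Theorem 1, the optimal constant is $\alpha/L=(2q-1)/5$, where $q=q(\sqrt3)$.

Suppose that $q$ is algebraic. By (4), $2qC^2-3C+q=0$. So $C$ is algebraic, and hence so is $e^{i\psi_\tau}$. The equation $h(\psi_\tau)=0$ gives $\tan(\sqrt3\,\psi_\tau/2)=\tan\psi_\tau/\sqrt3$. Thus $e^{i\sqrt3\,\psi_\tau}$ is algebraic too.

The Gelfond–Schneider theorem states that if $\ell\ne0$, $e^\ell$ is algebraic, and $a$ is algebraic and irrational, then $e^{a\ell}$ is transcendental. Taking $\ell=i\psi_\tau$ and $a=\sqrt3$ gives a contradiction.

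Suppose now that the set of triples had a description of the stated kind. By Tarski–Seidenberg quantifier elimination, the set of valid constants in (1) would be a semialgebraic subset of $\mathbb R$ defined over $\mathbb Q$. Its largest element would then be algebraic. ∎

## E Proof of Theorem 2

**Part 1.** Since $\kappa<\kappa_c$, we have $\tau<2$ and $\alpha>0$. Let $F=\sum_j\lambda_jf_j$ be a convex combination of members of $\mathcal F$. By (1) and the PL condition,

$$\langle\nabla F(w),w-w_*\rangle\ge\frac\alpha L\sum_j\lambda_j\|\nabla f_j(w)\|^2\ge\frac{2\alpha}\kappa F(w). \tag{12}$$

Lemma 3, applied to each $f_j$, gives $F(w)\ge\frac\mu2\|w-w_*\|^2$. For $w\ne w_*$, the Cauchy–Schwarz inequality therefore yields

$$\|\nabla F(w)\|^2\ge\frac{4\alpha^2F(w)^2}{\kappa^2\|w-w_*\|^2}\ge\frac{2\mu\alpha^2}{\kappa^2}F(w).$$

**A reflection argument.** Let $\psi_0$ be admissible with $Q(\psi_0)\le p$, and let $f$ be given by (9). We first find a point $w_0\ne w_*$ with

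$$\langle\nabla f(w_0),w_0-w_*\rangle=0.$$

If $Q(\psi_0)=p$, take $w_0=\bar w$. If $Q(\psi_0)<p$, the inner product is negative at $\bar w$ by Lemma 5(b). By Lemma 5(c), it tends to $+\infty$ along any ray of $V$. So it vanishes at some $w_0\in V$, and $f(w_0)>0$.

Let $S$ be the reflection in the line through $w_*$ and $w_0$, and put $g=f\circ S\in\mathcal F$. The vector $\nabla f(w_0)$ is perpendicular to this line, so $\nabla g(w_0)=-\nabla f(w_0)$. Thus $w_0$ is a spurious stationary point of $(f+g)/2$. If $Q(\psi_0)<p$, both functions have Hessian $LI$ near $w_0$, so $w_0$ is a strict local minimum.

**Part 2.** The assumption $\rho\le4L/5$ means $p\ge5/9$. If $\kappa=\kappa_c$, then $q(\tau)=p$. By Lemma 6, the reflection argument applies with $\psi_0=\psi_\tau$.

Suppose that $\kappa>\kappa_c$. Increasing $\mu$ shrinks $\mathcal F$, so we may assume that $\tau$ exceeds $\tau_p$ by as little as we wish. The strict inequality (11) holds at $\tau_p$, and by continuity it holds at $\tau$. Hence $\psi_\tau$ is admissible, and $Q(\psi_\tau)=q(\tau)<p$. The reflection argument gives a strict local minimum.

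**Part 3.** Here $p=1/2$ and $\tau^2=(\kappa+1)/2$. The second bound in (5) says that $\kappa_c>5.63$.

For the counterexample it suffices to treat $\kappa=5.64$, so that $\tau^2=3.32$. Take $\psi_0=1.37$. To within $10^{-5}$ in each coordinate,

$$\Gamma(\psi_0)=0.29905+1.00143\,i .$$

The left side of (8) exceeds $1.824$, while $\tau<1.823$. So $\psi_0$ is admissible. Moreover,

$$Q(\psi_0)=\frac{\tau\operatorname{Re}\Gamma(\psi_0)}{|\Gamma(\psi_0)|^2}<0.499<p .$$

The reflection argument again gives a strict local minimum. ∎

## F Proof of Theorem 3

As in Appendix C, we work in $\mathbb C$, now with $w_*=1$. Fix $\epsilon\in(0,1)$. For $w=se^{i\vartheta}\ne0$, define

$$\chi=\vartheta+\epsilon\log s,\qquad G(\chi)=\tfrac12\sin^2\chi,\qquad g(w)=s^2G(\chi),$$

and let $g(0)=0$. Then $g$ is continuously differentiable, and

$$|\nabla g|^2=2g\,(1+\epsilon\sin2\chi+\epsilon^2\cos^2\chi)\ge2(1-\epsilon)g .$$

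Away from the origin, its Hessian in the polar frame is

$$\begin{pmatrix}2G+3\epsilon G'+\epsilon^2G''&G'+\epsilon G''\\ G'+\epsilon G''&2G+\epsilon G'+G''\end{pmatrix}.$$

At $\epsilon=0$ the eigenvalues are $0$ and $1$. Since $|G'|\le1/2$ and $|G''|\le1$, they lie in $[-4\epsilon,1+4\epsilon]$ in general. Integrating along segments that avoid the origin, and using continuity for the others, shows that $g$ has curvature in this interval.

Set $\mathcal L_a=\mu g/(1-\epsilon)$. For small enough $\epsilon$, this function is $\mu$-PL and has curvature in $[-\rho,L]$. Its value and gradient vanish at $w_*=1$, so $0\le\mathcal L_a\le\mathcal L$.

For $j\ge1$, let $s_j=e^{-2\pi j/\epsilon}$ and

$$A_j=\{w:\ s_je^{-\pi/(2\epsilon)}\le|w|\le s_je^{\pi/(2\epsilon)}\}.$$

These annuli are disjoint and do not contain $w_*$. At the interior point $w=s_j$, we have $\mathcal L_a=0$ and $\mathcal L<L/2$.

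On $\partial A_j$, the zeros of $\mathcal L_a$ are purely imaginary, so $\mathcal L>L/2$ at each of them. Hence $\mathcal L_a$ is bounded away from zero on the compact set $\partial A_j\cap\{\mathcal L\le L/2\}$. For all sufficiently small $\lambda$, it follows that

$$\frac{\mathcal L_c}\lambda=\mathcal L+\frac{1-\lambda}\lambda\mathcal L_a>\frac L2\qquad\text{on }\partial A_1\cup\dots\cup\partial A_N .$$

The minimum of $\mathcal L_c$ on each of $A_1,\dots,A_N$ is therefore attained in the interior. These minima are positive, whereas $\mathcal L_c(w_*)=0$. ∎

## G Proof of Proposition 2

Condition on the past. Let $g_t$ be the mean of $\widehat g_t$, and put $I_t=\langle g_t,w_t-w_*\rangle$. Combining (12) with Jensen's inequality and with quadratic growth gives

$$I_t\ge\frac\alpha L\|g_t\|^2,\qquad I_t\ge\frac{\alpha\mu}\kappa\|w_t-w_*\|^2 .$$

The conditional expectation of $\|w_{t+1}-w_*\|^2$ is at most

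$$\|w_t-w_*\|^2-2\eta_tI_t+\eta_t^2\|g_t\|^2+\eta_t^2v_t .$$

Since $\eta_t\le\alpha/L$, the first bound on $I_t$ gives $\eta_t^2\|g_t\|^2\le\eta_tI_t$. Applying the second bound and taking expectations completes the proof. ∎
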